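\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Quadric Inclusion Programs:\\an Averaging Proof of Consistent Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quadric Inclusion Program of Thomas and Sentis fits a norm-bounded linear inclusion of least width to input--output data. This note gives a short proof of its consistency. One average over boundary points, followed by the arithmetic--geometric mean inequality, replaces the original chain of containment and singular value results. For noiseless data dense in a true inclusion with invertible output weight and nonzero input weight, we show that the estimates converge to that inclusion. The input weight may be singular, a case previously left as a conjecture. The original theorem also asserts exact recovery once the width stops changing. We prove this when the program has a unique result inclusion, and show by example that it can fail otherwise. The uniqueness is automatic when the true input weight is invertible and the inputs are in general position.
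\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obust} control certifies performance over a set of models, and in practice this set has to come from measurements. A basic test of any method for finding it is consistency: if the data are generated by a model-set of the assumed form, and explore it fully, the method should recover that model-set.

Model validation asks whether a given model-set could have produced the data \cite{SmithDoyle}. When a nominal model is supplied, uncertainty bounds that cover frequency response data can be computed with linear matrix inequalities \cite{Balas}. The Quadric Inclusion Program (QIP) of Thomas and Sentis \cite{TS} chooses the nominal model and both uncertainty weights in a single convex problem.

The main theorem of \cite{TS}, its Theorem~4, concerns consistency. It states that the fitted widths are nondecreasing, that they never exceed the true width, and that if they stop changing at step $n'$ then the $n'$th result is the true inclusion. The proof there is the only one we know. It converts containment of inclusions into a matrix norm condition, derives a singular value bound, deduces a width inequality, and analyzes the case of equality \cite[Lemmas~1--2, Props.~3--4]{TS}. It also relies on a separate claim that the convex relaxation is exact \cite[Prop.~2]{TS}. It needs invertible input weights, and the authors conjecture that this restriction can be lifted.

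Convex geometry suggests a shorter route. Ball \cite[Prop.~1]{Ball} proves the sufficiency half of John's ellipsoid theorem \cite{John} by summing containment inequalities over a balanced set of contact points and applying the arithmetic--geometric mean (AM--GM) inequality. We borrow this idea and apply it to the cross sections of an inclusion. To pass to finite data we use the familiar device of confining the optimizers of a convex problem by examining a small sphere, as in \cite[Lemma~2]{HP}.

This note recalls the program (Section~\ref{sec:qip}) and then proves consistency from one lemma, for noiseless dense data and any nonzero input weight (Section~\ref{sec:proof}). No result of \cite{TS} is assumed. The proof also shows that the estimates converge whether or not the width ever stops changing. One correction is necessary. The third claim of \cite[Thm.~4]{TS} speaks of \emph{the} $n'$th result, and it is true when that result is unique. It is false for an arbitrary choice among tied solutions. Section~\ref{sec:ties}, which the main proof does not use, gives a counterexample. It then shows that, under the invertibility assumption of \cite{TS}, the claim holds as printed for inputs in general position.

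\section{Inclusions and Their Convex Program}\label{sec:qip}

Let $A$, $B$, $C$ be real matrices, with the output weight $B$ square and invertible and the input weight $C$ square and nonzero. Their \emph{inclusion} is the set of pairs $(x,y)\in\mathbb C^{n_x}\times\mathbb C^{n_y}$ such that $y=(A+B\Delta C)x$ for some complex $\Delta$ with $\|\Delta\|\le1$. As $\Delta$ varies, $\Delta Cx$ fills the ball of radius $\|Cx\|$, so membership means
\begin{equation}
\|B^{-1}(y-Ax)\|\le\|Cx\|. \label{eq:member}
\end{equation}
The following definitions and program are those of \cite{TS}.

\begin{definition}[Width and Equivalence]
The width of an inclusion is $|\det B|^{1/n_y}\|C\|_{\mathrm F}$. Two inclusions are equivalent if $A=A'$, $BB^\top=\lambda B'B'^\top$ and $\lambda C^\top C=C'^\top C'$ for some $\lambda>0$.
\end{definition}

The variables of the program are real matrices $\theta=(X_B,X_A,X_{AA},X_C)$. We call $\theta$ a \emph{candidate} if
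\begin{equation}
\begin{gathered}
\begin{pmatrix}X_B&-X_A\\-X_A^\top&X_{AA}\end{pmatrix}\succeq0,\qquad X_B\succ0,\\
X_C\succeq0,\qquad \tr X_C=1.
\end{gathered}\label{eq:candidate}
\end{equation}
A candidate defines a quadratic form which is linear in $\theta$:
\begin{equation*}
q_\theta(x,y)=x^*(X_C-X_{AA})x+2\re(y^*X_Ax)-y^*X_By.
\end{equation*}

\begin{problem}[Degenerate QIP on $n$ Data Points]\label{prob:qip}
Maximize $\log\det X_B$ over candidates $\theta$, subject to $q_\theta(x_i,y_i)\ge0$ for $i=1,\dots,n$.
\end{problem}

To read an inclusion from a candidate, set $A=X_B^{-1}X_A$, $B=X_B^{-1/2}$ and $C=X_C^{1/2}$. Its width is
\begin{equation}
W(\theta)=(\det X_B)^{-1/(2n_y)},
\end{equation}
so the program minimizes width. The Schur complement $S=X_{AA}-A^\top X_BA$ is positive semidefinite, and completing the square gives
\begin{equation}
q_\theta(x,y)=x^*(X_C-S)x-(y-Ax)^*X_B(y-Ax). \label{eq:square}
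\end{equation}
Thus $q_\theta\ge0$ implies \eqref{eq:member}, and the two conditions coincide when $S=0$.\footnote{We never assume that $S=0$ at an optimum. This is asserted in \cite[Prop.~2]{TS}, but can fail. For $n_x=2$, $n_y=1$ and data $(e_1,\pm1)$, $(e_1+e_2,0)$, the first two constraints force $X_B\le1$. Hence $\theta=(1,0,e_2e_2^\top,e_1e_1^\top)$ is optimal, with $S\ne0$. Here and below, $e_k$ is a standard basis vector.}

A \emph{result inclusion} at step $n$ is the inclusion of an optimal solution of Prob.~\ref{prob:qip}. We write $W_n$ for the infimum of the feasible widths. It is defined even when there are too few data for an optimum to exist.

\section{A Short Proof of Consistency}\label{sec:proof}

Fix a true inclusion $(A_T,B_T,C_T)$ of width $W_T$. Reciprocal scaling of the weights lets us take $\|C_T\|_{\mathrm F}=1$, so that $W_T=|\det B_T|^{1/n_y}$. Let $\theta_T$ be the candidate with
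\begin{equation*}
X_B=(B_TB_T^\top)^{-1},\quad A=A_T,\quad S=0,\quad X_C=C_T^\top C_T.
\end{equation*}
Its form is nonnegative exactly on the true inclusion. We first show that no other candidate covers the true inclusion as narrowly.

\begin{lemma}[Boundary Averaging]\label{lem:avg}
If a candidate $\theta$ has $q_\theta\ge0$ on the true inclusion and $W(\theta)\le W_T$, then $\theta=\theta_T$.
\end{lemma}

\begin{proof}
Put $D=A_T-A$, $M=B_T^\top X_BB_T$ and $\tau=(\tr M)/n_y$. The AM--GM inequality for the eigenvalues of $M$ gives
\begin{equation}
\tau\ge(\det M)^{1/n_y}=W_T^2/W(\theta)^2\ge1. \label{eq:amgm}
\end{equation}
For each real $x$, the true inclusion admits the $2n_y$ outputs
\begin{equation}
y=A_Tx\pm\|C_Tx\|\,B_Te_k,\qquad k=1,\dots,n_y. \label{eq:test}
\end{equation}
Average \eqref{eq:square} over them. The cross terms cancel in pairs, leaving $x^\top Hx\ge0$, where
\begin{equation*}
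H=X_C-S-D^\top X_BD-\tau\,C_T^\top C_T.
\end{equation*}
So $H\succeq0$, and taking traces gives
\begin{equation}
\tr H+\tr S+\tr(D^\top X_BD)+(\tau-1)=0. \label{eq:trace}
\end{equation}
All four terms are nonnegative, so $H=0$, $S=0$, $D=0$ and $\tau=1$. Hence $X_C=C_T^\top C_T$. Equality in \eqref{eq:amgm} forces $M=I$, that is, $X_B=(B_TB_T^\top)^{-1}$.
\end{proof}

The data assumption of \cite{TS} is that every behavior of the true inclusion is eventually observed to any tolerance. In other words, the data are dense in it.

\begin{theorem}[Estimation Consistency]\label{thm:main}
Let $B_T$ be invertible and $C_T\ne0$. Suppose the data $(x_i,y_i)$, $i\in\mathbb N$, lie in the true inclusion and are dense in it.
\begin{enumerate}
\item[(a)] $W_n\le W_{n+1}\le W_T$ for all $n$.
\item[(b)] A result inclusion that contains all later data is equivalent to the true inclusion. In particular, this holds if the result inclusions stop changing.
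\item[(c)] Optimal solutions $\theta_n$ exist for all large $n$. However they are chosen, $\theta_n\to\theta_T$ and $W_n\to W_T$.
\item[(d)] If $W_n=W_{n'}$ for all $n\ge n'$, then $\theta_T$ is optimal at step $n'$. So the result inclusion at step $n'$, if unique up to equivalence, is equivalent to the true inclusion.
\end{enumerate}
\end{theorem}

\begin{proof}
The feasible sets decrease with $n$ and all contain $\theta_T$, which is (a).

Let $L_n$ be the set of candidates that are feasible at step $n$ and have $W(\theta)\le W_T$. It contains $\theta_T$ and every optimal solution. The sets $L_n$ decrease. They are convex because $\log\det$ is concave, and closed because the width bound keeps $\det X_B$ away from zero. A form that is nonnegative on all the data is nonnegative on their closure, so Lemma~\ref{lem:avg} gives
\begin{equation}
\textstyle\bigcap_n L_n=\{\theta_T\}. \label{eq:cap}
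\end{equation}
An inclusion as in (b), written as a candidate with $S=0$, belongs to every $L_n$. This proves (b).

Consider the sphere of radius $\varepsilon>0$ about $\theta_T$. Its intersections with the $L_n$ are nested compact sets with no common point, so they are empty for large $n$. Being convex and containing $\theta_T$, the set $L_n$ then lies inside the sphere. It is therefore compact, the optimum is attained, and every optimal solution is within $\varepsilon$ of $\theta_T$. Since $W$ is continuous, (c) follows.

If the width is constant from step $n'$ on, then (c) gives $W_{n'}=W_T$. The feasible point $\theta_T$ is then optimal, which is (d).
\end{proof}

Parts (a) and (d) correspond to the three claims of \cite[Thm.~4]{TS}. Part (b) is what the argument given there for the third claim establishes, since that argument supposes that the estimates themselves stop changing. Part (c) is additional. No input weight, true or estimated, was inverted.

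\begin{remark}[Finitely Many Directions Suffice]
Lemma~\ref{lem:avg} needs \eqref{eq:test} only for $x=e_i$ and $x=e_i\pm e_j$, $i<j$. The former give $H_{ii}\ge0$, so all terms of \eqref{eq:trace} vanish and $H_{ii}=0$. The latter then give $H_{ij}=0$. Since $q_\theta$ is homogeneous, density in Theorem~\ref{thm:main} can be weakened: it is enough that each of these at most $2n_yn_x^2$ pairs is a limit of scalar multiples of data points.
\end{remark}

\section{Example: Tied Solutions and When They Occur}\label{sec:ties}

The uniqueness condition in Theorem~\ref{thm:main}(d) cannot simply be deleted, even for invertible $C_T$. Take $n_x=2$, $n_y=1$, and the inclusions
\begin{equation}
A=0,\quad B=1,\quad C^\top C=\frac12\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\quad -1<\rho<1. \label{eq:family}
\end{equation}
They are pairwise inequivalent. Each has width one and contains the four pairs $(\sqrt2\,e_j,\pm1)$, $j=1,2$. Let any of them be the true inclusion, and let the data be these four pairs followed by a dense sequence. Averaging the first four constraints gives
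\begin{equation*}
X_B\le\tr(X_C-X_{AA})\le1.
\end{equation*}
Hence $W_n=1$ for all $n\ge4$. Yet every member of \eqref{eq:family} is a result inclusion at step four. No tie-breaking rule can help, because the first four data do not depend on $\rho$.

This failure needs specially aligned inputs. Let $d=n_x(n_x+1)/2$ be the dimension of the space of real symmetric $n_x\times n_x$ matrices, and give this space the trace inner product. Put $P_i=\re(x_ix_i^*)$, so that $x_i^*Gx_i=\tr(GP_i)$ for every $G$ in the space.

\begin{definition}[General Position]
The inputs are in general position if any $d$ members of the list $I,P_1,P_2,\dots$ are linearly independent.
\end{definition}

Independent random inputs with densities have this property almost surely. Indeed, each of the countably many conditions says that a determinant is nonzero. That determinant is a polynomial in the real and imaginary parts of the inputs. It is not identically zero, because the matrices $xx^\top$ with $x$ real span the space.

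\begin{proposition}[Exact Recovery for Generic Inputs]\label{prop:generic}
In Theorem~\ref{thm:main}(d), suppose that $C_T$ is invertible. Then every optimal solution $\theta$ at step $n'$ agrees with $\theta_T$, except possibly in $X_C$. If the inputs are also in general position, then $\theta=\theta_T$.
\end{proposition}

\begin{proof}
Both $\theta$ and $\theta_T$ are optimal, so they share $X_B$ by strict concavity of $\log\det$. Their midpoint $\bar\theta$ is optimal and has $\bar X_C\succ0$. All constraints other than $\tr X_C=1$ are homogeneous. Hence no small change of $\bar X_{AA}$ and $\bar X_C$ can preserve those constraints and lower $\tr\bar X_C$: dividing by the new trace would improve the objective.

The Schur complement of $\bar\theta$ is
\begin{equation*}
\bar S=\tfrac12S+\tfrac14D^\top X_BD,\qquad D=A_T-A.
\end{equation*}
Subtracting a small positive multiple of $\bar S$ from both $\bar X_{AA}$ and $\bar X_C$ leaves $q_{\bar\theta}$ unchanged and preserves the semidefinite constraints. So $\tr\bar S=0$, which gives $S=0$ and $D=0$. This is the first assertion.

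Let $J$ index the data constraints that hold with equality at $\bar\theta$, and let $V$ be the span of the $P_i$, $i\in J$. If a symmetric $G$ is orthogonal to $V$, adding a small multiple of $G$, of either sign, to $\bar X_C$ preserves the homogeneous constraints. So $\tr G=0$ for all such $G$, which means $I\in V$. In general position this requires $|J|\ge d$, and then $V$ is the whole space. A constraint that is tight at the midpoint is tight at both $\theta$ and $\theta_T$. Thus $X_C-C_T^\top C_T$ is orthogonal to $V$, and is zero.
\end{proof}

\section{Conclusion}

Consistency of the QIP for noiseless, dense data comes down to the identity \eqref{eq:trace}. Its four nonnegative terms account for the input weight, the relaxation gap, the nominal model and the output weight, and they must vanish together. Convexity then turns this uniqueness into convergence of the estimates, for singular and invertible input weights alike.

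A width that has permanently stopped changing shows that the true inclusion is among the optimal fits. Whether it is the only one depends on the experiment. For an invertible input weight, inputs in general position ensure that it is.

\end{document}
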